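# How Fast Does Influence Fade? Sharp Rates for the Parameter Divergence of SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence functions (IF) predict the effect of re-weighting training data by a first-order expansion, which is reliable only while the original and the perturbed runs stay close. Schioppa, Filippova, Titov and Zablotskaia bounded the divergence of the two runs by a factor of order $\exp(2AS)$, where $S$ is the integrated learning rate and $A$ bounds the Hessian. We show that small-step stochastic gradient descent (SGD) diverges much more slowly, with no convexity assumption. If the Hessians are $\rho$-Lipschitz and the gradient noise is not degenerate at saddles, then with high probability the exponent is, up to logarithmic factors, at most of order
$$K=(\rho^2\Delta)^{1/4}S^{3/4}+(\rho^2\nu^2\eta)^{1/3}S .$$
Here $\Delta$ is the initial excess loss, $\nu$ bounds the noise and $\eta$ is the learning rate. A polynomially small random jitter of the gradients is enough to meet the noise condition. We also construct losses in dimension at most seven that attain both terms. Consequently, at learning rate $T^{-1/2}$, the worst-case horizon of IF for a perturbation of size $\varepsilon$ is $T=\log^{8/3+o(1)}(1/\varepsilon)$ steps, whereas the exponential bound certifies only order $\log^2(1/\varepsilon)$.

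## 1 Introduction and related work

Influence functions [KL17] and their trajectory-based variants [HNM19] estimate how a trained model would change if the training loss were perturbed by an amount $\varepsilon$. Schioppa et al. [SFTZ23] identified *parameter divergence* as the main obstacle to such estimates. Their Theorem 3, proved with a discrete Gronwall lemma, says that two SGD runs with shared randomness satisfy
$$\|\theta_{\varepsilon,T}-\theta_{0,T}\|\le C\|\varepsilon\|S\,(1+e^{2AS}),\qquad S=\sum_{t<T}\eta_t. \tag{1}$$
Is this the true rate? And for how long can a first-order prediction be trusted?

The general bounds we know of are also exponential in $S$, at a rate that does not vanish with the learning rate. The stability analysis of Hardt, Recht and Singer [HRS16] rests on the factor $\prod_t(1+A\eta_t)$, and Zhang et al. [ZZB+21] give lower bounds of the same type for learning rates proportional to $1/t$. Richards and Rabbat [RR21] replace $A$ by a bound on the negative curvature, which helps when the loss is nearly convex. More recently, Deng et al. [DHJ+26] related the error of trajectory-based attribution to the learning rate and the length of training, and proposed a computable proxy for it. Liu and Li [LL26] bound the error for AdamW in terms of the norms of the Jacobians of training. Neither work determines how fast these norms can grow.

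Our first contribution (Theorem 1) is to replace $2AS$ by $K$, up to logarithmic factors. The quantity $K$ *does not involve $A$*. Its first term is sublinear in $S$, and its second has a slope that vanishes with $\eta$. The theorem uses hypotheses beyond those of (1), and an example in Section 3.2 shows that some such addition is necessary.

Our second contribution (Theorem 2) is a matching lower bound for every choice of $A,\rho,\Delta,\nu$, $T$ and constant $\eta\le1/A$. The usual example of a run resting on a saddle is excluded by our hypotheses, so we construct gradient dynamics that remain chaotic under noise. Our third contribution (Corollary 2) is the resulting horizon for IF.

The upper bound borrows from the literature on escaping saddle points:

- Coupling two runs along a direction of negative curvature, and the "improve or localize" principle, come from Jin et al. [JGN+17, JNG+21].
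- Cutting the run at exits from a ball and splitting a frozen Hessian into convex and concave parts come from Fang, Lin and Zhang [FLZ19]. Their $\tilde O(\epsilon^{-3.5})$ analysis balances the same scales as ours.
- Bounding expansion by the negative curvature along a path is standard for Lyapunov exponents; see [FGS17].

The saddle-point results find approximate second-order stationary points, with a learning rate tuned to the target accuracy. We need to control the negative curvature summed over *all* iterates, for a given schedule. To our knowledge, the resulting divergence bound and its optimality are new.

## 2 Definition of parameter divergence and notation

We use the setting of [SFTZ23]. The loss at step $t$ is $L_t:\mathbb R^N\to\mathbb R$. A *variation with constant $C$* is a family $\mathcal L_t(\theta,\varepsilon)$, $\varepsilon\in\mathbb R^Q$, with $\mathcal L_t(\cdot,0)=L_t$ and
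$$\|\nabla_\theta\mathcal L_t(\theta,\varepsilon)-\nabla L_t(\theta)\|\le C\|\varepsilon\|.$$
All runs start from the same point and see the same batches:
$$\theta_{\varepsilon,t+1}=\theta_{\varepsilon,t}-\eta_t\nabla_\theta\mathcal L_t(\theta_{\varepsilon,t},\varepsilon),\qquad \theta_{\varepsilon,0}=\theta_{\rm init}.$$
Write $\theta_t=\theta_{0,t}$, $S_{s,u}=\sum_{s\le t<u}\eta_t$ and $S=S_{0,T}$. The Jacobians of training and their largest operator norm are
$$J_{u,s}=(I-\eta_{u-1}\nabla^2L_{u-1}(\theta_{u-1}))\cdots(I-\eta_s\nabla^2L_s(\theta_s)),\qquad M=\max_{s\le u\le T}\|J_{u,s}\|.$$

We make two standard hypotheses, with $A,\rho,\nu>0$ and $\Delta\ge0$.

**(H1)** Each $L_t$ is $C^2$, $\|\nabla^2L_t\|\le A$, and $\nabla^2L_t$ is $\rho$-Lipschitz. The learning rates are deterministic and $0<\eta_*\le\eta_t\le\eta\le1/A$.

**(H2)** The $L_t$ are independent random functions with common mean $L$. We have $\|\nabla L_t-\nabla L\|\le\nu$ everywhere, and $L(\theta_{\rm init})-\inf L\le\Delta$.

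The negative curvature of the mean loss is $\gamma(\theta)=\max\{0,-\lambda_{\min}(\nabla^2L(\theta))\}$. Finally, set
$$K_1=(\rho^2\Delta S^3)^{1/4},\qquad K_2=(\rho^2\nu^2\eta)^{1/3}S,\qquad K=K_1+K_2.$$

## 3 Pessimistic assumptions behind the exponential bound

This section motivates the results. The proofs do not rely on its scaling arguments.

### 3.1 Pessimistic Assumption #1: The run can keep finding new saddles for free

Suppose a run passes $n$ saddles, each of curvature about $n/S$. Changing the curvature by this amount requires moving a distance $n/(\rho S)$. Doing so in time $S/n$ lowers the loss by about $n^3/(\rho^2S^3)$. If the noise restores about $\eta\nu^2$ of loss per passage, then $n^4/(\rho^2S^3)\lesssim\Delta+n\eta\nu^2$, which means $n\lesssim K$. Gronwall's lemma cannot see this budget, because it does not use the fact that the updates are gradients.

### 3.2 Pessimistic Assumption #2: The run can rest on a saddle

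Take $L_t(\theta)=A\cos\theta$, $\theta_{\rm init}=0$ and $\mathcal L_t=L_t-C\varepsilon\theta$. Then $\theta_t=0$ for all $t$, and
$$\partial_{\varepsilon|0}\theta_{\varepsilon,T}=\frac CA\Big(\prod_{t<T}(1+A\eta_t)-1\Big).$$
So an exponent of order $AS$ is unavoidable under the hypotheses of (1), even with (H1) and (H2) added. The example depends on the run never being pushed off the critical point.

### 3.3 Pessimistic Assumption #3: Every batch expands at its worst rate

The bound (1) multiplies the norms of the one-step Jacobians. However, the batch Hessians fluctuate around $\nabla^2L$ with mean zero, so their fluctuations should contribute only at second order in the learning rate.

## 4 Removing the pessimistic assumptions

*The numbered results are proved in the Appendix.*

### 4.1 Moving costs loss, which removes Assumption #1

**Lemma 1.** *Assume (H1) and (H2). Let $\delta\in(0,1)$ and $\ell\ge\log(15T^2/\delta)$. With probability at least $1-\delta/3$, for all $s<u\le T$ and all $r\ge\max_{s\le t<u}\|\theta_t-\theta_s\|$,*
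$$L(\theta_u)-L(\theta_s)\le-\frac{\|\theta_u-\theta_s\|^2}{6S_{s,u}}+\frac{\rho^2r^4S_{s,u}}2+\frac{\rho r^3}6+6\eta\nu^2\ell^2. \tag{2}$$

The noise term in (2) does not grow with the length of the interval. The usual descent lemma would give $A\eta\nu^2S_{s,u}$ in its place, which is too large for a sharp result.

### 4.2 A little noise removes Assumption #2

**(H3)** There are $\sigma>0$ and $\kappa\in(0,1]$ with the following property. For every $t$ and every $\theta$ with $\gamma(\theta)>0$, there are a unit eigenvector $\mathbf e$ of $\nabla^2L(\theta)$ with eigenvalue $-\gamma(\theta)$ and a coupling $(g,g')$ of two copies of $\nabla L_t(\theta)$ such that
$$\mathbb P\big(|\langle\mathbf e,g-g'\rangle|\ge\max\{\sigma,\kappa\|g-g'\|\}\big)\ge\kappa^2.$$

This holds in two familiar situations.

*Plain SGD.* Suppose $\langle\mathbf e,\nabla L_t(\theta)\rangle$ has variance at least $\sigma^2$, a form of the correlated negative curvature condition of [DKLH18]. For independent copies, $X=\langle\mathbf e,g-g'\rangle$ satisfies $2\sigma^2\le\mathbb EX^2\le\sigma^2+4\nu^2\,\mathbb P(|X|\ge\sigma)$. Since $\|g-g'\|\le2\nu$, (H3) holds with $\kappa=\sigma/(2\nu)$.

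*Jittered SGD or gradient descent, on any loss.* Add $\sigma\langle\xi_t,\theta\rangle$ to $L_t$, with independent $\xi_t$ uniform on the sphere of radius $\sqrt N$. This raises $\nu$ by at most $\sigma\sqrt N$. Couple two copies by keeping the batch and reflecting $\xi_t$ in $\mathbf e^\perp$, so that $g-g'=2\sigma\langle\xi_t,\mathbf e\rangle\mathbf e$. The variable $\langle\xi_t,\mathbf e\rangle$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality its absolute value is at least $1/2$ with probability at least $3/16$. So (H3) holds with $\kappa=2/5$, *however small $\sigma$ is*.

### 4.3 The divergence is governed by $K$

The two ingredients above bound $\sum_t\eta_t\gamma(\theta_t)$. A second-moment argument then removes Assumption #3 and gives our main result.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Assume (H1)–(H3), let $\delta\in(0,1)$, and set*
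$$\ell=\log\Big[\frac{15NT^2}{\delta}\Big(1+\frac1{\rho\sigma\eta_*^2}\Big)\Big],\qquad \Lambda=\min\{AS,\ c_0\kappa^{-4}\ell^2(1+K)\}.$$
*With probability at least $1-\delta$, we have $M\le e^\Lambda$ and*
$$\|\theta_{\varepsilon,t}-\theta_{0,t}\|\le C\|\varepsilon\|S\,e^{\Lambda} \tag{3}$$
*simultaneously for all variations with constant $C$, all $\varepsilon$ and all $t\le T$.*

The bound (3) is never worse than (1). At the standard learning rate $\eta_t=T^{-1/2}$, with the other constants fixed, it improves $\exp(O(T^{1/2}))$ to $\exp(O(T^{3/8}\log^2T))$. For a fixed learning rate, the logarithms of $T$ disappear in the long run.

**Corollary 1.** *Assume (H1)–(H3) for all $t\ge0$, with $\eta_t\equiv\eta$ and $\sup L-\inf L\le\Delta$. Then almost surely*
$$\limsup_{T\to\infty}\frac{\log\|J_{T,0}\|}{\eta T}\le O\big(\eta^{1/3}\log^2(1/\eta)\big),$$
*where the $O(\cdot)$ refers to $\eta\to0$ with the other constants fixed.*

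> **Consequences.**
> 1. The largest Hessian eigenvalue limits the learning rate, but it does not set the rate of divergence.
> 2. The exponent is a concave transient, paid for by the decrease of the loss, plus a linear term, paid for by the noise.
> 3. One event covers all variations, so the examples to re-weight may be chosen after looking at their influence scores.

## 5 Illustrating the theory: both rates are attained

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $A,\rho,\nu,C>0$, $\Delta\ge0$, a constant learning rate $\eta\le1/A$, and $T$. Suppose $K^*=\min\{AS,K\}\ge1/c$. Then there is a problem in dimension $N\le7$ satisfying (H1)–(H3) with these constants, with $\kappa=2/5$ and $\sigma\ge c\min\{\nu,1/(\rho S^2)\}$, and a scalar variation with constant $C$, such that*
$$\|\partial_{\varepsilon|0}\theta_{\varepsilon,T}\|\ge C\eta\,e^{cK^*}$$
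*with probability at least $1-e^{-cK^*}$. The variation adds a linear function to the loss at the first step only.*

Theorem 1 bounds the same derivative by $C\eta Te^{\Lambda}$. The worst-case exponent is therefore $\min\{AS,K\}$, up to a factor $O(\ell^2)$. The proof also shows that the power $1/3$ in Corollary 1 cannot be increased.

There is one construction for each term of $K$. For $K_1$, one coordinate slides down a slope and acts as a clock. At each tick it makes four other coordinates double an angle, as in Smale's solenoid [Sma67].

For $K_2$, the run diffuses in a shallow periodic loss in dimension seven. This is inspired by the fact that isotropic Brownian flows of potential type have a positive Lyapunov exponent in high dimension [LJ85, BH86]. A gradient diffusion with a positive exponent under *degenerate* noise appears in [Vor16]. Our noise is isotropic.

## 6 Using the bounds to find the horizon of influence functions

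**Corollary 2.** *Let $\mathcal L_t=L_t+\sum_i\varepsilon_il_{t,i}$ be a variation with constant $C$ such that $\|\sum_i\varepsilon_i\nabla^2l_{t,i}\|\le C'\|\varepsilon\|$. On the event of Theorem 1,*
$$\mathrm{Err}:=\big\|\theta_{\varepsilon,T}-\theta_{0,T}-\varepsilon^\top\nabla_{\varepsilon|0}\theta_{\varepsilon,T}\big\|\le CS^2(C'+\rho CS)\,e^{3\Lambda}\|\varepsilon\|^2. \tag{4}$$
*Now fix $A,\rho,\nu,\Delta,C,C'>0$, $N\ge7$, $\kappa\le2/5$ and $\delta$. Consider problems of dimension at most $N$ with $T\ge\max\{2,A^2\}$, $\eta_t=T^{-1/2}$ and $\sigma\ge T^{-2}$. There are constants $a,a'>0$ such that, for $0<\|\varepsilon\|\le1/2$:*

1. *If $T^{3/8}\log^2T\le a\log(1/\|\varepsilon\|)$, every such problem has $\mathrm{Err}\le\|\varepsilon\|^{3/2}$ with probability at least $1-\delta$.*
2. *If $T^{3/8}\ge a'\log(1/\|\varepsilon\|)$, some such problem has $\mathrm{Err}\ge1$ with probability at least $1-\delta$.*

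The conclusion of [SFTZ23] that influence fades therefore holds in the worst case even for noisy training. The horizon is longer than (1) indicates, by a power of $\log(1/\|\varepsilon\|)$.

## 7 Limitations

We treat SGD with independent batches, Lipschitz Hessians and $\eta\le1/A$. This leaves out Adam, random reshuffling, ReLU kinks and training at the edge of stability. In particular, we do not claim that the experiments of [SFTZ23] meet our hypotheses.

The upper and lower exponents differ by a factor $O(\ell^2)$. For plain SGD without jitter, the factor $\kappa^{-4}$ can be polynomial in the dimension, and we do not know its optimal form. The lower bounds are worst-case statements, and the losses that attain them depend on the parameters. Corollary 2 concerns the exact derivative of training, and cheaper IF estimators add their own error.

## 8 Conclusions

Once a run cannot rest on a saddle, sustained expansion requires motion, and motion must be paid for by descent or by noise. Accounting for these two sources gives the exponent $(\rho^2\Delta)^{1/4}S^{3/4}+(\rho^2\nu^2\eta)^{1/3}S$, and two chaotic examples show that neither term can be improved beyond logarithmic factors. This determines, to the same precision, how long first-order influence estimates remain valid in the worst case.

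# Appendix

Throughout, $\mathcal F_t$ is the $\sigma$-algebra generated by $L_0,\dots,L_{t-1}$. Auxiliary symbols are local to each section.

## A Proof of Lemma 1

We must prove (2) for all pairs $s<u$ on an event of probability at least $1-\delta/3$. We use two tools.

First, suppose $d=-\eta_t(\nabla L(\theta)+\zeta)$. Since $A\le1/\eta_t$,
$$L(\theta+d)-L(\theta)\le-\frac{\|d\|^2}{2\eta_t}-\langle\zeta,d\rangle\le-\frac{\|d\|^2}{4\eta_t}+\eta_t\|\zeta\|^2. \tag{5}$$
Second, by [Pin94, Theorem 3.5], martingale differences $X_t$ in a Hilbert space with deterministic bounds $\|X_t\|\le b_t$ satisfy
$$\mathbb P\Big(\big\|\textstyle\sum X_t\big\|^2>2\ell\sum b_t^2\Big)\le2e^{-\ell}. \tag{6}$$

Fix $s<v<T$ and condition on $\mathcal F_s$. Sums run over $s\le t<v$. Put
$$h=S_{s,v},\quad x_t=\theta_t-\theta_s,\quad g=\nabla L(\theta_s),\quad H=\nabla^2L(\theta_s),\quad q(x)=\langle g,x\rangle+\tfrac12\langle x,Hx\rangle.$$
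Then
$$x_{t+1}=x_t-\eta_t(g+Hx_t+\omega_t+\zeta_t).$$
Here $\|\omega_t\|\le\rho\|x_t\|^2/2$, and $\zeta_t=\nabla L_t(\theta_t)-\nabla L(\theta_t)$ is a martingale difference of norm at most $\nu$. Superscripts $+$ and $-$ denote projections onto the nonnegative and the negative spectral subspaces of $H$. Thus $q(x)=q(x^+)+q(x^-)$.

**The convex part.** On the nonnegative subspace, let $\Pi_t=\prod_{t<k<v}(I-\eta_kH)$ and $R=\sum\eta_t\Pi_t$. Telescoping gives $HR=I-\prod_{s\le k<v}(I-\eta_kH)$. Along an eigenvector with eigenvalue $\lambda\in[0,1/\eta]$ we have $0\le\Pi_t\le1$, and hence
$$\max\{\lambda,1/h\}\le R^{-1}\le\lambda+1/h. \tag{7}$$
The upper bound uses $1-e^{-\lambda h}\ge\lambda h/(1+\lambda h)$.

Write $|x|_*^2=\langle x,R^{-1}x\rangle$. Solving the recursion gives $x_v^+=-Rg^+-w$, where $w=\sum\eta_t\Pi_t(\omega_t^++\zeta_t^+)$. Eliminating $g^+$ and using (7),
$$q(x_v^+)\le-\tfrac12|x_v^+|_*^2+|x_v^+|_*|w|_*\le-\frac{\|x_v^+\|^2}{4h}+|w|_*^2.$$
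Cauchy–Schwarz in each eigendirection gives $|\sum\eta_t\Pi_t\omega_t^+|_*^2\le\sum\eta_t\|\omega_t^+\|^2$.

For the noise, let $a_t=S_{t+1,v}$. By (7),
$$\|R^{-1/2}\Pi_t\|^2\le\sup_{0\le\lambda\le1/\eta}(\lambda+1/h)e^{-\lambda a_t}\le\frac1h+\frac1{\eta+a_t}.$$
Apply $z\le2\log(1+z)$, valid on $[0,1]$, to $z=\eta_t/(\eta+a_t)$. The logarithms telescope, so
$$\sum\eta_t^2\|R^{-1/2}\Pi_t\|^2\le\eta\,(1+2\log(1+T))\le\eta\ell.$$
By (6), $|\sum\eta_t\Pi_t\zeta_t^+|_*^2\le2\eta\nu^2\ell^2$ except with probability $2e^{-\ell}$. When this holds,
$$q(x_v^+)\le-\frac{\|x_v^+\|^2}{4h}+2\sum\eta_t\|\omega_t^+\|^2+4\eta\nu^2\ell^2. \tag{8}$$

**The concave part.** Let $G_t=g^-+Hx_t^-$ and $D=\sum\eta_t\|G_t\|^2$. By concavity,
$$q(x_v^-)\le-\sum\eta_t\langle G_t,G_t+\omega_t^-+\zeta_t^-\rangle.$$
Put $\mu=1/(2\eta\nu^2)$. By Hoeffding's lemma, each factor $\exp(-\mu\eta_t\langle G_t,\zeta_t^-\rangle-\mu\eta_t\|G_t\|^2/4)$ has conditional mean at most one. So, except with probability $e^{-\ell}$,
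$$-\sum\eta_t\langle G_t,\zeta_t^-\rangle\le D/4+2\eta\nu^2\ell.$$
Together with $-\langle G_t,\omega_t^-\rangle\le\|G_t\|^2/4+\|\omega_t^-\|^2$, this gives
$$q(x_v^-)\le-D/2+\sum\eta_t\|\omega_t^-\|^2+2\eta\nu^2\ell.$$
By Cauchy–Schwarz and (6), except with probability $2e^{-\ell}$,
$$\|x_v^-\|^2\le3hD+3h\sum\eta_t\|\omega_t^-\|^2+6h\eta\nu^2\ell.$$
Eliminating $D$ yields
$$q(x_v^-)\le-\frac{\|x_v^-\|^2}{6h}+\frac32\sum\eta_t\|\omega_t^-\|^2+3\eta\nu^2\ell. \tag{9}$$

**Conclusion.** Inequalities (8) and (9) hold for all pairs $(s,v)$ except with probability $5T^2e^{-\ell}\le\delta/3$. If $u=s+1$, then (2) follows from (5). Otherwise take $v=u-1$. Then $\|\omega_t\|\le\rho r^2/2$ and $L(\theta_v)-L(\theta_s)\le q(x_v)+\rho r^3/6$.

Add (8), (9) and inequality (5) for the last step $d=\theta_u-\theta_v$. Then (2) follows from
$$\frac{\|x_v+d\|^2}{h+\eta_v}\le\frac{\|x_v\|^2}h+\frac{\|d\|^2}{\eta_v}$$
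and from $4\ell^2+3\ell+1\le6\ell^2$, which holds because $\ell\ge2$. ∎

## B Proof of Theorem 1

We must show that $M\le e^\Lambda$ and that (3) holds, with probability at least $1-\delta$.

Each step of the unperturbed iteration is $(1+A\eta_t)$-Lipschitz, and the variation moves it by at most $\eta_tC\|\varepsilon\|$. So both claims always hold with $AS$ in place of $\Lambda$. We may therefore assume $AS>c_0\kappa^{-4}\ell^2(1+K)$.

### B.1 Choice of scales

Set
$$b=\frac{\kappa^2}{16},\qquad m=\Big(\frac{12\ell}b\Big)^{2/3}(1+K),\qquad h=\frac Sm,\qquad r=\frac b{\rho h}.$$
Then $2\le m\le34\kappa^{-2}\ell(1+K)$. Taking $c_0\ge68$ gives $AS>2m$, so $\eta\le1/A<h/2$. Moreover,
$$\rho^2\nu^2\eta h^3=\frac{K_2^3}{m^3}\le\frac{b^2}{144\ell^2},\qquad \frac{12\Delta h}{r^2}=\frac{12K_1^4}{b^2m^3}\le m. \tag{10}$$

We bound the Hessian noise by the Landau–Kolmogorov argument. The field $Z=\nabla L_t-\nabla L$ has norm at most $\nu$, and its derivative is $2\rho$-Lipschitz. A central difference with step $a$ gives $\|DZ\|\le\nu/a+\rho a$. Hence
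$$\|\nabla^2L_t-\nabla^2L\|\le B:=2\sqrt{\rho\nu}.$$
Since $\eta\le h$, (10) implies
$$B^2\eta h\le4(\rho^2\nu^2\eta h^3)^{1/2}\le b/6. \tag{11}$$

### B.2 The run has few segments

Cut $\{0,\dots,T-1\}$ into consecutive *segments* $[s,s')$. A segment starting at $s$ ends at the first $s'>s$ such that $\|\theta_{s'}-\theta_s\|>r$, or $S_{s,s'}\ge h/2$, or $s'=T$. Thus $S_{s,s'}\le h$. Let $n_1$ count the segments that satisfy the first condition, and let $n_2\le2m+1$ count the others.

Apply Lemma 1 to each segment. By (10), the three positive terms of (2) add up to at most
$$\Big(\frac{b^2}2+\frac b6+\frac1{24}\Big)\frac{r^2}h\le\frac{r^2}{12h}.$$
Summing over segments gives $-\Delta\le(n_2-n_1)r^2/(12h)$, so $n_1\le n_2+m$ by (10). With probability at least $1-\delta/3$, there are therefore at most $6m$ segments.

### B.3 Negative curvature ends a segment

**Lemma 2.** *Let $\mathcal B$ be a closed ball of radius $r$, and let $a<u\le T$ satisfy $S_{a,u}\le h$. Start SGD at time $a$ from a point $x\in\mathcal B$ with $\gamma(x)S_{a,u}\ge3\ell$. With probability at least $\kappa^2/4$, some $\theta_t$ with $a<t\le u$ lies outside $\mathcal B$.*

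*Proof.* Put $\gamma=\gamma(x)$ and $H=\nabla^2L(x)$, and take $\mathbf e,g,g'$ from (H3). Run two copies $\theta,\theta'$ that use $g,g'$ at step $a$ and share the losses $L_t$ afterwards.

For $a<t<u$, let $E_t$ and $Z_t$ be the averages of $\nabla^2L-H$ and of $\nabla^2L_t-\nabla^2L$ over the line from $\theta'_t$ to $\theta_t$. Redefine $E_t=0$ if either point lies outside $\mathcal B$. Then $E_t$ is determined by the past and $\|E_t\|\le2\rho r$. Also $Z_t$ has conditional mean zero and $\|Z_t\|\le B$.

Define $y_{a+1}=-\eta_a(g-g')$ and
$$y_{t+1}=U_ty_t-\frac{\eta_t}{1+\eta_t\gamma}(E_t+Z_t)y_t,\qquad U_t=\frac{I-\eta_tH}{1+\eta_t\gamma}.$$
The matrix $U_t$ is symmetric, has norm at most one, and fixes $\mathbf e$. If both copies stay in $\mathcal B$, then $\theta_u-\theta_u'=Py_u$, where
$$P=\prod_{a<t<u}(1+\eta_t\gamma)\ge e^{(\gamma S_{a,u}-1)/2}\ge e^\ell.$$
Here we used $\eta_t\gamma\le1$.

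Condition on $(g,g')$. We have $\mathbb E\|y_{t+1}\|^2\le((1+2\rho r\eta_t)^2+B^2\eta_t^2)\,\mathbb E\|y_t\|^2$. By (11), it follows that $\mathbb E\|y_t\|^2\le e^{4b+b/6}\|y_{a+1}\|^2\le2\|y_{a+1}\|^2$.

Now project the recursion onto $\mathbf e$. Use the triangle inequality in $L^2$ for the terms with $E_t$, and orthogonality for those with $Z_t$. This gives
$$\big(\mathbb E\langle\mathbf e,y_u-y_{a+1}\rangle^2\big)^{1/2}\le\sqrt2\,\big(2b+\sqrt{b/6}\big)\|y_{a+1}\|\le\frac{\sqrt2\,\kappa}4\|y_{a+1}\|.$$
By Chebyshev's inequality, $|\langle\mathbf e,y_u-y_{a+1}\rangle|\le\kappa\|y_{a+1}\|/2$ with conditional probability at least $1/2$. Combined with (H3), this gives $\|y_u\|\ge\eta_*\sigma/2$ with probability at least $\kappa^2/2$.

On that event, the definition of $\ell$ gives $P\|y_u\|\ge7/(\rho\eta_*)>2r$. So at least one copy leaves $\mathcal B$. The two copies have the same law, and the lemma follows. ∎

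### B.4 The total negative curvature

Subdivide the segments into consecutive *trials*. Suppose a trial starts at time $a$ in the segment $[s,s')$. Its deadline $u$ is the first time with $\gamma(\theta_a)S_{a,u}\ge3\ell$, or $T$ if there is none. The trial covers $[a,\min\{u,s'\})$, and it *succeeds* if $s'\le u$.

Since $\gamma$ is $\rho$-Lipschitz and $\eta_t\gamma\le1$, each trial contributes at most $3\ell+1+2\rho rh\le4\ell$ to
$$\Gamma=\sum_{t<T}\eta_t\gamma(\theta_t).$$

Trials start and end at stopping times. Given the past at its start, a trial succeeds with probability at least $\kappa^2/4$. Indeed, success is certain if $u=T$ or $S_{s,u}\ge h/2$. Otherwise Lemma 2 applies to the ball centred at $\theta_s$.

Let $I_j$ be the indicator that trial $j$ succeeds, with $I_j=1$ if there is no such trial. Let $k=\lceil8\kappa^{-2}(6m+\ell)\rceil$. Iterated conditioning gives $\mathbb E\exp(-\sum_{j\le k}I_j)\le e^{-\kappa^2k/8}$. Hence
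$$\mathbb P\Big(\sum_{j\le k}I_j\le6m\Big)\le e^{-\ell}\le\delta/3.$$
Each successful trial closes a different segment. So with probability at least $1-2\delta/3$ there are at most $k$ trials, and then
$$\Gamma\le4\ell k=O(\kappa^{-4}\ell^2(1+K)). \tag{12}$$

### B.5 The Jacobians

Since $\eta_tA\le1$, we have $\|I-\eta_t\nabla^2L(\theta_t)\|\le1+\eta_t\gamma(\theta_t)$. The Hessian noise is centred, so in Frobenius norm
$$\mathbb E\big[\|J_{t+1,s}\|_F^2\mid\mathcal F_t\big]\le\exp\big(2\eta_t\gamma(\theta_t)+B^2\eta_t^2\big)\|J_{t,s}\|_F^2.$$
For each $s$, the process
$$\|J_{u,s}\|_F^2\exp\Big(-\sum_{s\le t<u}\big(2\eta_t\gamma(\theta_t)+B^2\eta_t^2\big)\Big),\qquad u\ge s,$$
is therefore a nonnegative supermartingale that starts at $N$. By Ville's inequality, all these processes stay below $e^\ell$ except with probability $TNe^{-\ell}\le\delta/3$.

By (11), $B^2\eta S\le m$. Together with (12), we obtain with probability at least $1-\delta$
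$$\log M\le\Gamma+m+\ell=O(\kappa^{-4}\ell^2(1+K)). \tag{13}$$

### B.6 Finite perturbations

The rest of the proof is deterministic, so it covers all variations at once. Put $d_t=\theta_{\varepsilon,t}-\theta_t$ and $f=C\|\varepsilon\|$. Linearising around $\theta_t$ gives
$$d_u=-\sum_{t<u}\eta_tJ_{u,t+1}(p_t+\omega_t), \tag{14}$$
where $p_t=\nabla_\theta\mathcal L_t(\theta_{\varepsilon,t},\varepsilon)-\nabla L_t(\theta_{\varepsilon,t})$ has norm at most $f$, and $\|\omega_t\|\le\rho\|d_t\|^2/2$.

If $2\rho M^2S^2f\le1$, induction on $u$ in (14) gives $\|d_u\|\le2MSf$.

Otherwise, sum (5) along each of the two runs, with $\|\zeta\|\le\nu$ and $\|\zeta\|\le\nu+f$ respectively. Cauchy–Schwarz then bounds the distance of each run from $\theta_{\rm init}$, and we get
$$\|d_u\|\le4\sqrt{S\Delta}+4S\nu+2Sf. \tag{15}$$
This inequality holds for every $f$. In the present case we may multiply its first two terms by $2\rho M^2S^2f>1$. Since $\rho\sqrt{\Delta S^3}=K_1^2$ and $\rho\nu S^2\le K_2^{3/2}\sqrt T$,
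$$\|d_u\|\le Sf\big[2+8M^2\big(K_1^2+K_2^{3/2}\sqrt T\big)\big].$$
In both cases (13) gives (3) and $M\le e^\Lambda$, once $c_0$ is large enough. ∎

## C Proof of Corollary 1

We must bound the long-run growth rate of $J_{T,0}$. Cut time into blocks of $T_0=\lceil\eta^{-3}\rceil$ steps, and put $S_0=\eta T_0$. Apply Theorem 1 to each block, conditionally on the past, with $\delta=\eta$. This is allowed because the excess loss is at most $\Delta$ at every starting point.

For one block, $\ell=O(\log(1/\eta))$ and $(1+K)/S_0=O(\eta^{1/3})$. Let $Y_j\in[0,AS_0]$ be the positive part of the logarithm of the norm of the Jacobian of block $j$. Its conditional mean is at most
$$\Lambda+\eta AS_0=O\big(S_0\,\eta^{1/3}\log^2(1/\eta)\big).$$
Submultiplicativity of the norm and the strong law for bounded martingale differences finish the proof. ∎

## D Proof of Theorem 2

We must construct a problem whose sensitivity is at least $C\eta e^{cK^*}$. We first work at unit scale with the iteration
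$$x_{t+1}=x_t-\alpha(\nabla F(x_t)+\beta\xi_t),\qquad v_{t+1}=(I-\alpha\nabla^2F(x_t))v_t, \tag{16}$$
where the $\xi_t$ are independent and uniform on the sphere of radius $\sqrt N$. Write $n=\alpha T$. Call $F$ *$D$-regular* if its Hessian is bounded by $D$ and is $D$-Lipschitz.

The next two lemmas hold for suitable absolute constants $D\ge1$ and $\alpha_0,\beta_0,c_1\in(0,1]$, whenever $\alpha\le\alpha_0$ and $n\ge1/c_1$.

### D.1 Expansion driven by descent

**Lemma 3.** *There are a $D$-regular $F$ on $\mathbb R^5$, a point $x_0$ with $F(x_0)-\inf F\le Dn$, and a unit vector $v_0$ such that $\|v_T\|\ge e^{c_1n}$ for every $\beta\in[0,\beta_0]$ and every realisation of the noise.*

*Proof.* Write $y=(z,w)\in\mathbb C^2=\mathbb R^4$, and let $Y=\{1/2\le|z|\le2,\ |w|\le1\}$. Fix a smooth compactly supported $G:\mathbb C\to\mathbb C$ with $G(z)=z^2/|z|^2$ for $1/4\le|z|\le4$.

*Step 1: a robustly expanding map.* For $p=(\tau,z,w)\in\mathbb R\times Y$, let $\Psi(p)=(\tau+1,G(z),0)$. For a tangent vector $v=(v_\tau,v_z,v_w)$ at $p$, let $\phi_p(v)=\operatorname{Im}(v_z/z)$. Say that $v$ is *in the cone at $p$* if $\|v\|\le3|\phi_p(v)|$.

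The image $v'=D\Psi(p)v=(v_\tau,\,2i\phi_p(v)G(z),\,0)$ satisfies $\phi_{\Psi(p)}(v')=2\phi_p(v)$. If $v$ is in the cone, then $\|v'\|\le\frac{\sqrt{13}}2|\phi_{\Psi(p)}(v')|$, and $\sqrt{13}/2<3$. Also $(G(z),0)$ lies in the interior of $Y$.

By compactness there is $\epsilon_0>0$ with the following property. Suppose $\|p'-\Psi(p)\|\le\epsilon_0$, $\|W-D\Psi(p)\|\le\epsilon_0$, and $v$ is in the cone at $p$. Then
$$p'\in\mathbb R\times Y,\qquad Wv\text{ is in the cone at }p',\qquad|\phi_{p'}(Wv)|\ge\tfrac32|\phi_p(v)|. \tag{17}$$

*Step 2: realisation by gradient flows.* Consider finite compositions of time-one maps of complete smooth gradient flows on $\mathbb R^4$. Let $\mathcal R$ be their closure under $C^1$ convergence on compact sets. The class $\mathcal R$ is closed under composition. Quadratic potentials show that it contains $(z,w)\mapsto(az,a'w)$ for all $a,a'>0$, and hence for all $a,a'\ge0$.

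Let $g:\mathbb R^2\to\mathbb R^2$ be smooth with bounded derivative. Scale $w$ by $\mu>0$, descend the potential $-\mu\langle w,g(z)\rangle$ for unit time, and scale $w$ by $1/\mu$. The result is the time-one map of
$$\dot z=\mu^2Dg(z)^\top w,\qquad\dot w=g(z).$$
Letting $\mu\to0$ shows that $\mathcal R$ contains the shear $(z,w)\mapsto(z,w+g(z))$. The same holds with $z$ and $w$ exchanged. So $\mathcal R$ contains the composition
$$(z,w)\mapsto(z,0)\mapsto(z,G(z))\mapsto(0,G(z))\mapsto(G(z),G(z))\mapsto(G(z),0).$$

Choose potentials $V_1,\dots,V_k$ whose composed time-one maps approximate this map on $Y$ within $\epsilon_0/2$, in value and in derivative. Cut them off outside a large ball, so that the composition is unchanged near $Y$.

Let $\varphi_1,\dots,\varphi_k\ge0$ be smooth $1$-periodic functions, each of integral one over a period. Take their supports disjoint and arranged in order inside $(1/4,3/4)$ modulo one. Put
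$$U(\tau,y)=\sum_i\varphi_i(\tau)V_i(y),\qquad X=(1,-\nabla_yU).$$
Let $j$ be an integer. Flowing along $X$ from any $\tau$ within $1/4$ of $j$ to any $\tau$ within $1/4$ of $j+1$ applies exactly the chosen composition to $y$.

*Step 3: the clock.* Let $\psi$ be smooth and nondecreasing, with $\psi(\tau)=\tau$ for $\tau\le3n$ and $\psi$ constant for $\tau\ge3n+1$. Take its derivatives bounded independently of $n$. For $\lambda\ge1$ define
$$F(s,y)=-\lambda^2\psi(s/\lambda)+U(s/\lambda,y).$$
Use the coordinates $p=(\tau,y)$ with $\tau=s/\lambda$. While $\tau<3n$, the iteration (16) is the Euler scheme for the field $(1-\lambda^{-2}\partial_\tau U,-\nabla_yU)$, plus an additive error of at most $\sqrt5\,\alpha\beta$ per step.

Put $\epsilon=\lambda^{-2}+\alpha+\beta$. The implied constants below depend only on $U$. The field above is bounded in $C^2$ uniformly in $\lambda$, and it is $O(\lambda^{-2})$-close to $X$ in $C^1$. By Gronwall's lemma, for $i\alpha\le2$, any $i$ consecutive steps agree with the time-$i\alpha$ flow of $X$ up to $O(\epsilon)$, in value and in derivative. Also, each step raises $\tau$ by $\alpha(1+O(\epsilon))$.

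Start from $(\tau,z,w)=(0,1,0)$ with the unit vector $v_0=(0,\sqrt{-1},0)$, which is in the cone and has $\phi(v_0)=1$. For small $\epsilon$, $\tau$ increases to a final value in $[n/2,2n]$. Let $t_j$ be the first step at which $\tau\ge j$. Then $\tau_{t_j}=j+O(\epsilon)$ and $\alpha(t_{j+1}-t_j)=1+O(\epsilon)$.

Fix $\lambda$ large and $\alpha_0,\beta_0$ small. By Step 2, the passage from $t_j$ to $t_{j+1}$ is then within $\epsilon_0$ of $\Psi$ on $\mathbb R\times Y$, in value and in derivative. By (17) and induction, $|\phi(v_{t_j})|\ge(3/2)^j$. Hence the $z$-component of $v_{t_j}$ has norm at least $\frac12(3/2)^j$.

With $\lambda$ fixed, there is an absolute $D$ such that $F$ is $D$-regular and $F(x_0)-\inf F\le Dn$. Decrease $\alpha_0$ so that $\alpha_0D\le1/2$. The last incomplete period lasts at most two time units, so it shrinks $v$ by a factor of at most $e^{4D}$. Thus $\|v_T\|\ge\frac12e^{-4D}(3/2)^{\lfloor n/2\rfloor}$, which proves the lemma for small $c_1$. ∎

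### D.2 Expansion driven by noise

**Lemma 4.** *There is a fixed periodic $D$-regular $F$ on $\mathbb R^7$, minimised at $x_0=0$, with the following property. For $\beta=\alpha^{-1/2}$ and any unit vector $v_0$, we have $\|v_T\|\ge e^{c_1n}$ with probability at least $1-e^{-c_1n}$.*

*Proof.* We use the perturbed test function method [PSV77]. Let $k$ range over the $64$ vectors in $\{\pm1\}^7$ with first coordinate $1$. For a small constant $\mu>0$ put
$$F(x)=-\mu\sum_k\cos\langle k,x\rangle,\qquad p_k(v)=\frac{\langle k,v\rangle^2}{\|v\|^2}.$$
Let $\mathcal G_0=\frac12\sum_i\partial_{x_i}^2$ and $\mathcal G=\mathcal G_0+\mu X$, where
$$X=-\sum_k\Big(\sin\langle k,x\rangle\;k\cdot\nabla_x+\cos\langle k,x\rangle\,\langle k,v\rangle\;k\cdot\nabla_v\Big).$$
Thus $\mu X$ is the vector field $(-\nabla F(x),-\nabla^2F(x)v)$.

We have $X\log\|v\|=-\sum_kp_k\cos\langle k,x\rangle$. Since $\|k\|^2=7$, the function
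$$\chi_1=-\tfrac27\sum_kp_k\cos\langle k,x\rangle$$
solves $\mathcal G_0\chi_1=-X\log\|v\|$.

Let $\bar q(v)$ be the average of $X\chi_1$ over $x\in[0,2\pi]^7$. No two of the vectors $k$ are equal or opposite, so only the diagonal terms survive. Using $\langle k,v\rangle\,k\cdot\nabla_vp_k=14p_k-2p_k^2$, we get
$$\bar q=\sum_k\Big(-p_k+\tfrac17(14p_k-2p_k^2)\Big)=\sum_k\Big(p_k-\tfrac27p_k^2\Big).$$
The means of $p_k$ and $p_k^2$ over $k$ are the second and fourth moments of a normalised Rademacher sum. They equal $1$ and at most $3$, respectively. Hence $\bar q\ge64/7$ for every $v\ne0$.

The function $\bar q-X\chi_1$ is a trigonometric polynomial in $x$ with mean zero. Its coefficients are smooth and homogeneous of degree zero in $v$. So $\mathcal G_0\chi_2=\bar q-X\chi_1$ has a solution $\chi_2$ of the same form. Put $V=\log\|v\|+\mu\chi_1+\mu^2\chi_2$. Since $X\chi_2$ is bounded, we can fix $\mu$ so small that
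$$\mathcal GV=\mu^2\bar q+\mu^3X\chi_2\ge2\mu^2\quad\text{everywhere}.$$

Now let $V_t=V(x_t,v_t)$. The increment $V_{t+1}-V_t$ is unchanged when $v_t$ is rescaled, so we may expand at $\|v_t\|=1$, where all derivatives of $V$ are bounded. The noise in (16) is $\sqrt\alpha\,\xi_t$, with $\xi_t$ bounded, centred and of identity covariance. For small $\alpha$, Taylor's formula gives $|V_{t+1}-V_t|=O(\sqrt\alpha)$ and
$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]=\alpha\,\mathcal GV(x_t,v_t)+O(\alpha^{3/2})\ge\alpha\mu^2.$$
By Azuma's inequality, $V_T-V_0\ge\mu^2n/2$ except with probability $e^{-\Omega(n)}$. Since $V-\log\|v\|$ is bounded, the lemma follows. ∎

### D.3 Rescaling

Let $n=c_2K^*$ for a small absolute constant $c_2$. Set
$$h=\frac Sn,\qquad r=\frac D{\rho h},\qquad\alpha=\frac\eta h,\qquad\sigma=\frac{r\beta}h.$$
With $F$ and $\beta$ chosen below, define
$$L_t(\theta)=\frac{r^2}hF(\theta/r)+\sigma\langle\xi_t,\theta\rangle,\qquad\theta_{\rm init}=rx_0.$$
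Then $x_t=\theta_t/r$ follows (16), $\alpha T=n$, and $J_{T,0}v_0=v_T$.

The Hessian of $L_t$ is $\rho$-Lipschitz and bounded by $D/h\le Dc_2A\le A$. Also $\alpha\le c_2\eta A\le\alpha_0$, and $n\ge1/c_1$ if $c\le c_1c_2$. By Section 4.2, (H3) holds with $\kappa=2/5$. It remains to check (H2) and the lower bound on $\sigma$. Note that $r/h=Dn^2/(\rho S^2)\ge1/(\rho S^2)$.

*Case $K_1\ge K_2$.* Use Lemma 3, choosing $\beta$ so that $\sigma=\min\{\nu/\sqrt5,\ \beta_0r/h\}$. The noise has norm at most $\nu$. Since $n\le2c_2K_1$, the initial excess loss is at most
$$Dn\,r^2/h=D^3\Delta\,(n/K_1)^4\le\Delta.$$

*Case $K_2>K_1$.* Use Lemma 4. The initial excess loss is zero, and $\sigma\ge r/h$. Since $n\le2c_2K_2$, the squared norm of the noise is
$$7\sigma^2=7D^2\nu^2(n/K_2)^3\le\nu^2.$$

In both cases $J_{1,0}$ is deterministic and has norm at most $2$. Take $\mathcal L_0=L_0-\frac C2\varepsilon\langle J_{1,0}v_0,\theta\rangle$, and $\mathcal L_t=L_t$ for $t\ge1$. This is a variation with constant $C$, and $\partial_{\varepsilon|0}\theta_{\varepsilon,T}=\frac12C\eta\,v_T$. Lemmas 3 and 4 now give the theorem for small enough $c$. ∎

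*Optimality in Corollary 1.* Run the construction with $\Delta=0$ and with $\eta$ so small that $K^*=K_2$. Then $1/h=c_2(\rho^2\nu^2\eta)^{1/3}$ and $\sigma=Dc_2^{3/2}\nu$, so the problem does not depend on $T$. The oscillation of $L$ is $O(r^2/h)=O(\eta\nu^2)$. By Lemma 4 and the Borel–Cantelli lemma, the growth rate in Corollary 1 is almost surely at least $c_1c_2(\rho^2\nu^2\eta)^{1/3}$.

## E Proof of Corollary 2

We must prove (4) and the two statements about the horizon.

The first-order term $\varepsilon^\top\nabla_{\varepsilon|0}\theta_{\varepsilon,T}$ is the right-hand side of (14) at $u=T$, with $\omega_t$ removed and with $p_t=\sum_i\varepsilon_i\nabla l_{t,i}$ evaluated at $\theta_t$ instead of $\theta_{\varepsilon,t}$. Hence
$$\mathrm{Err}\le MS\max_{t<T}\Big(C'\|\varepsilon\|\,\|d_t\|+\frac\rho2\|d_t\|^2\Big).$$
Substituting $M\le e^\Lambda$ and (3) gives (4).

For $\eta_t=T^{-1/2}$ we have $S=T^{1/2}$, $K_1\asymp T^{3/8}$, $K_2\asymp T^{1/3}$ and $\ell=O(\log T)$. So (4) gives $\mathrm{Err}\le\|\varepsilon\|^2\exp(O(T^{3/8}\log^2T))$. This proves statement 1 for small $a$.

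For statement 2, take the problem of Theorem 2. A large $a'$ forces $T$ to be large. Then $K^*\asymp T^{3/8}$ exceeds $1/c$, $\sigma\ge T^{-2}$, and $e^{-cK^*}\le\delta$. With probability at least $1-\delta$, the first-order term has norm at least
$$|\varepsilon|\,C\eta\,e^{cK^*}\ge CT^{-1/2}\exp\big(cK^*-T^{3/8}/a'\big)=\exp\big(\Omega(T^{3/8})\big).$$
By (15), the true change in the parameters is $O(\sqrt T)$. Therefore $\mathrm{Err}\ge1$ when $a'$ is large enough. ∎
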